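# The Limits of Bisimulation Invariance: Coarsest Equivalences for Nash, Strong and Subgame-Perfect Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Rational verification asks which temporal properties hold in the equilibria of a multi-agent system. Gutierrez, Najib, Perelli and Wooldridge stress that, in their framework, the answers survive the replacement of an agent by a bisimilar one. We determine the coarsest equivalence with this property, for finite games with perfect information, pure strategies and LTL goals. Two agents are interchangeable in every context

- for Nash equilibria, exactly when they have the same traces of simulation-equivalence classes;
- for strong Nash equilibria, exactly when they are 2-nested simulation equivalent;
- for subgame-perfect equilibria, exactly when they are bisimilar.

Contexts are concurrent game structures, which may pause the agent and give its owner further actions. For agents without inputs, the lower bounds already hold in lock-step contexts of the Simple Reactive Modules Language (SRML).

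Bisimulation invariance therefore cannot be improved for subgame-perfect equilibria. For Nash equilibria it can: one seven-state agent is interchangeable with agents whose bisimulation quotients are arbitrarily large. However, Nash interchangeability of explicitly given agents is PSPACE-complete, even against that fixed agent. The other two relations are decidable in polynomial time.

## 1 Introduction

Verification tools rarely analyse a system exactly as it was written. They merge states and replace components by smaller ones, relying on a theorem which says that the answer is unaffected. For model checking, such theorems are classical. *Rational verification* considers only the executions that self-interested agents would sustain in equilibrium. Whether an execution is sustained depends on what would happen after a deviation, so new theorems are needed.

Gutierrez, Najib, Perelli and Wooldridge [11] solve rational verification for goals in Linear Temporal Logic (LTL) by a reduction to parity games, and implement the solution in the tool EVE. One feature that they emphasise is invariance under bisimilarity, which holds because their strategies observe actions [9]. In their Section 9 they motivate it by modular reasoning: replacing one component by a bisimilar one should not change what holds in equilibrium. They also note that the right equivalence for games has not been settled. This paper settles it for the replacement of components.

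**Interchangeability.** Call two components *interchangeable* if substituting one for the other never changes the answer to a rational verification query, whatever the rest of the system and the goals may be. Any equivalence that is safe for modular reasoning is contained in this one. We identify it for the three solution concepts named in the introduction of [11].

| Solution concept | Interchangeability | Complexity (explicit components) |
|---|---|---|
| Nash | same traces of similarity classes | PSPACE-complete |
| Strong Nash | 2-nested simulation equivalence | polynomial time |
| Subgame-perfect | bisimilarity | polynomial time |

Each equivalence is strictly finer than the one above it. Each is forced already by the question of whether an equilibrium exists, in games with at most six players.

**Our Approach.** A component belongs to one player, its owner. When the owner punishes someone else, it needs all the options that it had before the replacement. When the owner is being punished, it must have no new options. These two requirements are simulations in opposite directions, and the solution concept determines where the direction can change:

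- With Nash equilibria, the direction is fixed when the play leaves the equilibrium path.
- With strong equilibria, the owner may join another player's deviation, so the direction can change once more, at any later point.
- With subgame perfection, it can change any number of times.

The main work is to build games that detect every failure of these conditions, although the goals cannot refer to the component's internal state or to whether anyone has deviated.

**Context.** As in [11], games are finite, deterministic and of perfect information, strategies are pure, and preferences are dichotomous. The invariance results hold for all components and contexts. The matching lower bounds use lock-step SRML contexts when the component reads no inputs. When it does read inputs, they use contexts that pause it and let its owner select the input. Remark 1 shows that lock-step contexts do not suffice in that case.

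**Structure of the paper.** Section 2 gives the definitions and Section 3 states the main theorem. Section 4 proves invariance. Sections 5 and 6 construct the distinguishing games, and Section 7 completes the proof. Section 8 deals with size and complexity, and Section 9 discusses related work.

## 2 Preliminaries

**Modules.** An *interface* consists of finite non-empty sets $X$ of inputs and $L$ of labels. A *module* is a tuple $P=(S,s^0,\lambda,\delta)$, where $S$ is a finite set of states, $s^0\in S$ is initial, $\lambda:S\to L$, and $\delta(s,x)\subseteq S$ is non-empty for all $s\in S$ and $x\in X$. A *run* is a finite or infinite sequence $s_0x_0s_1x_1\ldots$ with $s_0=s^0$ and $s_{k+1}\in\delta(s_k,x_k)$. A module is *closed* if $|X|=1$. In that case we omit inputs and write $s\to s'$.

For an SRML module, a state is a valuation of its variables, and an input is a valuation of the foreign variables that it reads. The label records those of its variables that goals, queries and other modules may mention. Commands with the same effect can be told apart by storing the last command in the state, which gives a bisimilar module.

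**Games.** A *context* $C$ has players $0,\ldots,n$, a finite set $Q$ of states with initial state $q^0$, and an LTL goal $\gamma_i$ for each player. Player $0$ is the *owner*. For each *view* $w\in Q\times L$, the context specifies:

- a finite non-empty set $\mathrm{Ac}_i(w)$ of actions for each player $i$;
- a next state $\mathsf{tr}(w,\vec a)\in Q$ for each action profile $\vec a$;
- the set of atomic propositions true at $w$;
- an input $\mathsf{in}(w)\in X\cup\{\bot\}$.

The value $\bot$ pauses the module: we put $\delta(s,\bot)=\{s\}$. A context is *lock-step* if it never pauses the module after the first step. The rest of an SRML system is such a context.

The game $C[P]$ has states $(q,s)$ and starts in $(q^0,s^0)$. The view of $(q,s)$ is $w=(q,\lambda(s))$. There, every player $i$ chooses $a_i\in\mathrm{Ac}_i(w)$, and at the same time the owner also chooses $s'\in\delta(s,\mathsf{in}(w))$. The *move* $(\vec a,s')$ leads to $(\mathsf{tr}(w,\vec a),s')$. This is an LTL game in the sense of [11].

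*Histories* and *plays* are finite and infinite sequences of moves, and $\varepsilon$ is the empty history. The *trace* of a play is its sequence of sets of true propositions. Player $i$ *wins* the play if the trace satisfies $\gamma_i$. A *strategy* maps histories to available choices, so strategies see the module's state and not merely its label. Finite-state strategies are treated in Section 7.

**Equilibria.** Let $\sigma$ be a strategy profile, $h$ a history and $D$ a set of players. Write $\mathrm{Out}(\sigma,h,D)$ for the set of plays extending $h$ in which, after $h$, everyone outside $D$ follows $\sigma$. For $D=\emptyset$ there is exactly one such play, the *outcome from $h$*. The *outcome* of $\sigma$ is its outcome from $\varepsilon$.

A non-empty $D$ *blocks* $\sigma$ at $h$ if all its members lose the outcome from $h$, and all of them win some one play in $\mathrm{Out}(\sigma,h,D)$. The profile is

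- a *Nash equilibrium* (NE) if no single player blocks it at $\varepsilon$;
- a *strong Nash equilibrium* (SNE) if no set of players blocks it at $\varepsilon$;
- a *subgame-perfect equilibrium* (SPE) if no single player blocks it at any history.

For $\kappa\in\{\mathrm{NE},\mathrm{SNE},\mathrm{SPE}\}$, let $\mathrm{Tr}_\kappa(G)$ be the set of traces of outcomes of $\kappa$-equilibria of $G$. The problem Non-Emptiness asks whether this set is non-empty. The problems E-Nash and A-Nash ask whether some, respectively every, member satisfies a given LTL formula. We use these names for all three concepts.

**Behavioural relations.** We work in the disjoint union of the modules concerned. A relation $Z$ is a *simulation* if $s\,Z\,t$ implies that $\lambda(s)=\lambda(t)$ and that, for every $x$ and $s'\in\delta(s,x)$, there is $t'\in\delta(t,x)$ with $s'\,Z\,t'$. We use four standard relations:

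- $\preceq$ is the greatest simulation.
- *Similarity* $\approx$ is ${\preceq}\cap{\succeq}$.
- The *2-nested simulation preorder* $\preceq_2$ is the greatest simulation contained in $\succeq$ [8].
- *Bisimilarity* $\sim$ is the greatest simulation whose converse is also a simulation.

These relations are transitive, and ${\sim}\subseteq{\preceq_2}\subseteq{\approx}$. Modules are related when their initial states are. The names of the owner's choices are not compared, so $\sim$ is already more liberal than the bisimilarity of [11], which matches action profiles.

**Tests.** A *test* is a particularly simple context for closed modules. Each player $i\ge1$ has a finite alphabet and freely chooses one letter in every round $k\geq0$. In round $0$ the module stays in its initial state $t_0$. In round $k\ge1$ the owner chooses a successor $t_k$ of $t_{k-1}$, simultaneously with the letters. Goals are evaluated on the word whose $k$-th position contains $\lambda(t_k)$ and the letters of round $k$.

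Formally, the context stores the latest letters, and the goals skip its initial state. Tests are lock-step. In SRML, each player $i\geq1$ is a module with unguarded commands, and round $0$ is the initialisation.

**Example.** Let $P$ have an initial state with two successors $m$ and $m'$, all three labelled $c$. There are absorbing states labelled $a$ and $b$. State $m$ can move to either of them, and $m'$ only to $a$. Let $P'$ be $P$ without $m'$. Then $P\approx P'$, and minimisation up to simulation [5] would delete $m'$.

Now add a player with goal $\top$ who says *yes* or *no* in each round. The owner wins if round 2 produces $b$ and *yes*. Is there a Nash equilibrium in which round 2 produces $a$ and *yes*? With $P$ there is: the owner moves to $m'$, and the other player says *yes* in round 2 exactly when $t_1=m'$. With $P'$ there is none, because the owner would switch to $b$. The deleted state was a way of making a commitment.

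## 3 A Characterisation of Interchangeability

We can now state the central problem, for each solution concept $\kappa$.

> *Given:* Modules $P,P'$ with the same interface.
> *Question:* Are they *$\kappa$-interchangeable*? That is, do $C[P]$ and $C[P']$ give the same answers to Non-Emptiness, E-Nash and A-Nash, for every context $C$ and every LTL formula?

**Definition 1.** We write

- $P\sqsubseteq_{\mathrm{NE}}P'$ if for every finite run $s_0x_0s_1\ldots s_K$ of $P$ there is a run $t_0x_0t_1\ldots t_K$ of $P'$, with the same inputs, such that $s_k\approx t_k$ for all $k\le K$;
- $P\sqsubseteq_{\mathrm{SNE}}P'$ if $P\preceq_2P'$;
- $P\sqsubseteq_{\mathrm{SPE}}P'$ if $P\sim P'$.

Let $P\equiv_\kappa P'$ mean that $\sqsubseteq_\kappa$ holds in both directions.

By König's lemma, the first condition extends to infinite runs. The definitions give ${\equiv_{\mathrm{SPE}}}\subseteq{\equiv_{\mathrm{SNE}}}\subseteq{\equiv_{\mathrm{NE}}}\subseteq{\approx}$.

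**Theorem 1 (Full abstraction).** *For modules $P,P'$ with the same interface, and each $\kappa$, the following are equivalent.*

*(a) $P\sqsubseteq_\kappa P'$.*

*(b) $\mathrm{Tr}_\kappa(C[P])\subseteq\mathrm{Tr}_\kappa(C[P'])$ for every context $C$.*

*(c) For every context $C$, if $C[P]$ has a $\kappa$-equilibrium then so does $C[P']$.*

*If (a) fails, then (c) fails for a context with at most six players. For closed modules this context can be taken to be a test.*

Condition (b) in both directions gives equal answers to all three problems. Equal answers to Non-Emptiness give (c) in both directions. We obtain the following.

**Corollary 1.** *Two modules are $\kappa$-interchangeable if and only if they are related by $\equiv_\kappa$.*

Clearly (b) implies (c). Section 4 shows that (a) implies (b), and Sections 5–7 show that (c) implies (a).

## 4 From Simulations to Equilibria

To transfer an equilibrium from $C[P]$ to $C[P']$, the players maintain an imaginary history of the first game and act as they would there.

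**Theorem 2 (Equilibrium invariance).** *If $P\sqsubseteq_\kappa P'$, then $\mathrm{Tr}_\kappa(C[P])\subseteq\mathrm{Tr}_\kappa(C[P'])$ for every context $C$.*

*Proof.* Let $\sigma$ be a $\kappa$-equilibrium of $C[P]$. We define by induction a profile $\sigma'$ of $C[P']$ and a partial map $f$ from histories of $C[P']$ to histories of $C[P]$. The *shadow* $f(h')$ will have the same action profiles and the same views as $h'$. Put $f(\varepsilon)=\varepsilon$.

Suppose that $f(h')$ is defined. Let $s$ and $t$ be the module states at the ends of $f(h')$ and $h'$, and let $x\in X\cup\{\bot\}$ be their common input. If $\sigma$ prescribes $(\vec a^*,s^*)$ at $f(h')$, then $\sigma'$ prescribes $(\vec a^*,t^*)$ at $h'$. If the move actually made is $(\vec a,t')$, the shadow is extended by $(\vec a,s')$.

The states $t^*\in\delta(t,x)$ and $s'\in\delta(s,x)$ are chosen according to a *mode*. Each mode has an invariant that makes the choices possible, since a simulation also matches paused steps. The mode stays the same unless stated otherwise.

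- **Mode $\sim$**, with invariant $s\sim t$. Choose $t^*\sim s^*$. If $t'=t^*$, put $s'=s^*$. Otherwise choose $s'\sim t'$.
- **Mode $\succeq$**, with invariant $t\preceq s$. Choose $t^*$ arbitrarily, and choose $s'$ with $t'\preceq s'$.
- **Mode $\preceq$**, with invariant $s\preceq t$. Choose $t^*$ with $s^*\preceq t^*$. If $t'=t^*$, put $s'=s^*$. Otherwise the new history and its extensions have no shadow, and $\sigma'$ is arbitrary on them.
- **Mode $\preceq_2$**, with invariant $s\preceq_2t$. Choose $t^*$ with $s^*\preceq_2t^*$. If $t'=t^*$, put $s'=s^*$. Otherwise use $t\preceq s$ to choose $s'$ with $t'\preceq s'$, and switch to mode $\succeq$.

For $\kappa=\mathrm{NE}$ we need one more mode. Let $s_k$ and $x_k$ be the module states and inputs along the outcome of $\sigma$. Delete the paused steps, apply $P\sqsubseteq_{\mathrm{NE}}P'$, and reinsert the paused steps. This gives states $t_k\approx s_k$ of $P'$, with $t_0$ initial and $t_{k+1}\in\delta(t_k,x_k)$.

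- **Mode path.** After $k$ steps, the shadow is a prefix of the outcome of $\sigma$, and $(s,t)=(s_k,t_k)$. Put $t^*=t_{k+1}$. If everyone follows $\sigma'$, put $s'=s^*$. If the owner departs from $\sigma'$ in either part of its choice, use $t_k\preceq s_k$ to choose $s'$ with $t'\preceq s'$, and switch to mode $\succeq$. If only other players depart, put $s'=s^*$ and switch to mode $\preceq$.

In all modes $\lambda(s')=\lambda(t')$, so views agree. A player who follows $\sigma'$ in a step also follows $\sigma$ in the shadow of that step, except possibly the owner in mode $\succeq$. Consider the following statement.

$(*)$ *Every play in $\mathrm{Out}(\sigma',h',D)$ has a shadow, which lies in $\mathrm{Out}(\sigma,f(h'),D)$.*

For SPE, start in mode $\sim$. This mode is never left, so $(*)$ holds for all $h'$ and $D$.

For SNE, start in mode $\preceq_2$. Every history has a shadow, and mode $\succeq$ is entered only if the owner departs from $\sigma'$. So $(*)$ holds for $h'=\varepsilon$ and all $D$.

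For NE, start in mode path, and let $h'=\varepsilon$ and $|D|\le1$. If $0\notin D$, mode $\succeq$ is never entered and the shadow is never lost. If $D=\{0\}$, mode $\preceq$ is never entered. So $(*)$ holds in both cases.

A play and its shadow have the same trace. Taking $D=\emptyset$ in $(*)$ shows that the relevant outcomes of $\sigma'$ and $\sigma$ have the same traces. Hence, in each of the three cases, if $D$ blocked $\sigma'$ at $h'$, it would block $\sigma$ at $f(h')$. ∎

The proof uses nothing about the goals except that they depend only on the trace.

## 5 Characterising Nash and Strong Equilibria

In this section and the next, modules are closed. One test serves for both Nash and strong equilibria. In it, one player predicts the module's next state and another reports its previous state, both in the vocabulary of a reference module $P$.

**Definition 2.** Let $P=(S,s^0,\lambda,\delta)$. The test $T_P$ has, besides the owner, a *forecaster* (player 1) and a *reporter* (player 2), both with alphabet $S$. The forecaster's letter in round $k$ is called $u_{k+1}$, and we put $u_0=s^0$. The reporter's letter in round $k+1$ is called $v_k$, and its letter in round $0$ is ignored. Define three properties of plays:

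- $\mathsf{Legal}$: $u_0u_1\ldots$ is a run of $P$.
- $\mathsf{Sound}$: $v_0v_1\ldots$ is a run of $P$, and $\lambda(v_k)=\lambda(t_k)$ for all $k$.
- $\mathsf{Agree}$: $u_k=v_k$ for all $k$.

The goals are
$$\gamma_0=\neg\mathsf{Sound},\qquad \gamma_1=\neg\mathsf{Sound}\vee(\mathsf{Legal}\wedge\neg\mathsf{Agree}),\qquad\gamma_2=\top .$$
Let $\varphi_0=\mathsf{Legal}\wedge\mathsf{Sound}\wedge\mathsf{Agree}$.

Each of the three properties consists of an initial condition and an invariant on at most three consecutive positions, so each is an LTL formula. The owner and the forecaster both lose every play satisfying $\varphi_0$.

**Lemma 1 (The reference module passes).** *For every infinite run $\rho$ of $P$, the game $T_P[P]$ has a strong Nash equilibrium whose outcome satisfies $\varphi_0$ and has $u_0u_1\ldots=\rho$.*

*Proof.* The forecaster announces $\rho$. The reporter always tells the truth, so $v_k=t_k$. In round $k\geq1$ the owner moves to $u_k$ if this is a successor of $t_{k-1}$, and moves arbitrarily otherwise. The outcome is as required.

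The reporter wins, so it belongs to no blocking set. While it follows its strategy, $\mathsf{Sound}$ holds, so the owner belongs to no blocking set either. Finally, suppose that only the forecaster deviates. If $\mathsf{Legal}$ holds, then $u_k=t_k=v_k$ for all $k$. So the forecaster loses whether or not $\mathsf{Legal}$ holds. ∎

**Lemma 2 (Equilibria yield simulations).** *Let $\sigma$ be a Nash equilibrium of $T_P[P']$ whose outcome satisfies $\varphi_0$. Then $u_k\approx t_k$ for all $k$ along the outcome. If $\sigma$ is strong, then $P\preceq_2P'$.*

*Proof.* Write $\Pi_D$ for $\mathrm{Out}(\sigma,\varepsilon,D)$. The forecaster does not block $\sigma$. Hence every play of $\Pi_{\{1\}}$ satisfying $\mathsf{Legal}$ also satisfies $\mathsf{Sound}$ and $\mathsf{Agree}$. Let $A$ be the set of all pairs $(u_k,t_k)$ that occur in such plays.

We claim that $A$ is a simulation. Take a pair $(u_k,t_k)$ and a play witnessing it. We have $\lambda(u_k)=\lambda(v_k)=\lambda(t_k)$. Given $u_k\to u'$, alter the play from round $k$ on. The forecaster announces $u'$ in round $k$ and then continues along transitions of $P$, while the others follow $\sigma$.

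This changes neither $u_k$ nor $t_k$, since both are determined by the rounds before $k$. The new play lies in $\Pi_{\{1\}}$ and satisfies $\mathsf{Legal}$. Its next module state $t'$ therefore satisfies $t_k\to t'$ and $(u',t')\in A$. This proves the claim.

Next let $D$ be $\{0\}$ or $\{0,1\}$, and suppose that $D$ does not block $\sigma$. All members of $D$ win any play that violates $\mathsf{Sound}$, so every play of $\Pi_D$ satisfies $\mathsf{Sound}$. Let $B_D$ be the set of all pairs $(t_k,v_k)$ that occur in plays of $\Pi_D$.

Then $B_D$ is also a simulation. The labels agree by $\mathsf{Sound}$. Given $t_k\to t'$, alter the witnessing play from round $k+1$ on. The owner moves to $t'$ in round $k+1$, and all other choices from that round on follow $\sigma$. The report $v_k$ is unchanged, since the reporter's strategy computes it from rounds $0,\ldots,k$. The new play lies in $\Pi_D$. By $\mathsf{Sound}$, its next report $v'$ satisfies $v_k\to v'$, and $(t',v')\in B_D$.

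The outcome of $\sigma$ lies in both $\Pi_{\{1\}}$ and $\Pi_{\{0\}}$. Using $A$ and $B_{\{0\}}$, we get $u_k\preceq t_k\preceq v_k=u_k$ along it.

If $\sigma$ is strong, we may take $D=\{0,1\}$. Every pair $(u_k,t_k)\in A$ comes from a play in $\Pi_{\{1\}}\subseteq\Pi_D$ with $u_k=v_k$. Thus $(t_k,u_k)\in B_D$, and so $t_k\preceq u_k$. Hence $A$ is a simulation contained in $\succeq$. It contains the pair of initial states, so $P\preceq_2P'$. ∎

**Corollary 2.** *Let $\kappa\in\{\mathrm{NE},\mathrm{SNE}\}$, and let $P\not\sqsubseteq_\kappa P'$ be closed. There is an LTL formula $\varphi$ that is satisfied by the outcome of some $\kappa$-equilibrium of $T_P[P]$, and of no $\kappa$-equilibrium of $T_P[P']$.*

*Proof.* For SNE take $\varphi_0$. For NE, let $s_0\ldots s_K$ be a run of $P$ that has no match in the sense of Definition 1. Take the conjunction of $\varphi_0$ with the conditions $u_k=s_k$ for $1\le k\le K$. Apply Lemma 1 to an infinite extension of this run, and Lemma 2 to $P'$. ∎

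## 6 Characterising Subgame-Perfect Equilibria

We now make the existence of a subgame-perfect equilibrium evaluate a modal formula. The formula needs a special shape. In a test, a player can select a conjunct at the moment when the owner moves. But an equilibrium need not deter two simultaneous deviations, so conjunctions cannot be placed directly under a box.

*Clauses* $\alpha$ and *literals* $\beta$ are given by the following grammar, where $\ell\in L$ and $r,m\ge1$:
$$\alpha::=\beta_1\vee\dots\vee\beta_r,\qquad\qquad\beta::=\ell\ \mid\ \Box\alpha\ \mid\ \Diamond(\alpha_1\wedge\dots\wedge\alpha_m).$$
Here $\ell$ holds at the states labelled $\ell$, and $\Box$ and $\Diamond$ quantify over all successors and some successor. The next lemma is the Hennessy–Milner argument [12], arranged to produce this shape.

**Lemma 3 (Clauses suffice).** *If $s\not\sim t$, then some clause is true at $s$ and false at $t$.*

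*Proof.* Let $\sim_0$ be equality of labels. Let $s\sim_{r+1}t$ if the labels agree and each successor of either state is $\sim_r$-related to a successor of the other. The modules are finite, so ${\sim}={\sim_r}$ for some $r$.

We prove by induction on $r$ that, if $W\neq\emptyset$ and no state of $W$ is $\sim_r$-related to $t$, then some clause is true throughout $W$ and false at $t$. It suffices to find, for each $s\in W$, a literal true at $s$ and false at $t$.

If the labels differ, take $\lambda(s)$. Otherwise $r\ge1$, and there are two cases.

- Some successor $s'$ of $s$ is $\sim_{r-1}$-related to no successor of $t$. For each successor $t'$ of $t$, induction gives a clause $\alpha_{t'}$ true at $s'$ and false at $t'$. Take $\Diamond\bigwedge_{t'}\alpha_{t'}$.
- Some successor $t'$ of $t$ is $\sim_{r-1}$-related to no successor of $s$. Induction gives a clause $\alpha$ true at all successors of $s$ and false at $t'$. Take $\Box\alpha$. ∎

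To evaluate a box, the owner should profit from finding a bad successor. To evaluate a diamond, it should not. Since the owner has only one goal, we provide a punishment that is available only immediately after a diamond. An extra player ensures that this punishment is not credible at any other time.

**Definition 3.** For a clause $\alpha$, the test $T_\alpha$ has three players besides the owner. In each round:

- the *prover* names a literal occurring in $\alpha$, or says *abort*;
- the *challenger* names a positive integer $j$, bounded by the length of the longest conjunction in $\alpha$ (or by 1 if there is none);
- the *guard* says *stay* or *exit*.

Round $0$ is ignored. Until a *verdict* is reached, each later round starts with a *task* $(\alpha',b)$, where $\alpha'$ is a clause and $b\in\{0,1\}$. The first task is $(\alpha,0)$. If the round starts with the module in state $t$, the first applicable rule below is used.

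1. If $b=1$ and the prover aborts, the verdict is *void*.
2. If the guard exits, or the prover does not name a disjunct of $\alpha'$, the verdict is *fail*.
3. If the prover names $\ell$, the verdict is *pass* if $\lambda(t)=\ell$, and *fail* otherwise.
4. If the prover names $\Box\alpha''$, the next task is $(\alpha'',0)$.
5. If the prover names $\Diamond(\alpha_1\wedge\dots\wedge\alpha_m)$, the next task is $(\alpha_{\min(j,m)},1)$.

The goals are given by the following table.

| Verdict | Owner | Prover | Challenger | Guard |
|---|---|---|---|---|
| pass | loses | wins | loses | wins |
| fail | wins | wins | wins | wins |
| void | loses | wins | wins | loses |

The verdict is determined by a prefix of bounded length. The goals, and the property that the verdict is *pass*, are therefore LTL formulae whose only temporal operator is "next".

**Lemma 4 (Equilibria evaluate clauses).** *For every closed module $P'$, the game $T_\alpha[P']$ has a subgame-perfect equilibrium with verdict pass if and only if $\alpha$ holds at the initial state of $P'$.*

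*Proof.* Let $V(\alpha',b,t)$ be the set of verdicts of subgame-perfect equilibria in a subgame that starts with task $(\alpha',b)$ and module state $t$. We show by induction on the modal depth of $\alpha'$ that

(i) $\mathit{fail}\in V(\alpha',b,t)$;

(ii) $\mathit{void}\in V(\alpha',b,t)$ if and only if $b=1$;

(iii) $\mathit{pass}\in V(\alpha',b,t)$ if and only if $t\models\alpha'$.

The horizon is finite, so the one-step deviation principle applies. An equilibrium thus consists of a first move and an equilibrium of each ensuing subgame, such that no loser can win by changing only its part of the first move. By the induction hypothesis (i), every ensuing subgame has an equilibrium. We specify only those that matter.

For (i), let the prover name a literal and the guard exit. Everyone wins.

For (ii), if $b=1$, let the prover abort. Nobody else can change the verdict, and the prover wins. If $b=0$, the guard can secure *fail* by exiting, so *void* is not an equilibrium verdict.

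For (iii), suppose first that an equilibrium has verdict *pass*. In its first move, the guard stays and the prover names a disjunct $\beta$ of $\alpha'$. We show that $t\models\beta$.

- If $\beta=\ell$, then $\lambda(t)=\ell$ by rule 3.
- Let $\beta=\Box\alpha''$. For each successor $t'$ that the owner could choose, the continuation must be lost by the owner. Its verdict lies in $V(\alpha'',0,t')$, so by (ii) it is not *void*. It is therefore *pass*, and $t'\models\alpha''$.
- Let $\beta=\Diamond(\alpha_1\wedge\dots\wedge\alpha_m)$, and let $t'$ be the owner's choice. For every $j\le m$, the continuation after the challenger names $j$ must be lost by the challenger. So $\mathit{pass}\in V(\alpha_j,1,t')$, and $t'\models\alpha_j$.

Conversely, suppose that $t$ satisfies a disjunct $\beta$ of $\alpha'$. Let the prover name $\beta$ and the guard stay. We arrange the verdict *pass*, so only deviations by the owner and the challenger need to be checked.

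- If $\beta=\ell$, neither of them can affect the verdict.
- If $\beta=\Box\alpha''$, continue with verdict *pass* whatever these two players choose. This is possible because all successors satisfy $\alpha''$.
- If $\beta=\Diamond(\alpha_1\wedge\dots\wedge\alpha_m)$, let the owner choose a successor $t'$ satisfying every $\alpha_j$. After $t'$, continue with verdict *pass* for every $j$. After any other successor, continue with verdict *void*, which is available by (ii).

In each case both players lose after any deviation of their own. This completes the induction.

Finally, an equilibrium of the whole game restricts to one of the subgame reached after round $0$. Conversely, an equilibrium of that subgame can be used after every choice of letters in round $0$. The lemma now follows from (iii). ∎

**Corollary 3.** *If $P\not\sim P'$ are closed, there is a clause $\alpha$ such that $T_\alpha[P]$ has a subgame-perfect equilibrium with verdict pass, and $T_\alpha[P']$ has none.*

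## 7 Non-Emptiness, Inputs and Synthesis

Corollaries 2 and 3 distinguish closed modules by an E-Nash query. To remove the query we use the matching-pennies construction of [7], and check that it works for all three concepts.

**Lemma 5 (Removing the query).** *For every test $T$ and LTL formula $\varphi$, there is a test $T^\varphi$ with two more players such that, for every closed $P$ and every $\kappa$, the game $T^\varphi[P]$ has a $\kappa$-equilibrium if and only if $T[P]$ has one whose outcome satisfies $\varphi$.*

*Proof.* The two new players have alphabet $\{0,1\}$. The first wins if $\varphi$ holds or their letters in round $0$ agree. The second wins if $\varphi$ holds or these letters differ.

Take a $\kappa$-equilibrium of $T[P]$ satisfying $\varphi$. Let the old players ignore the new letters, and let the new players always say $0$. The new players win the outcome, and after round $0$ their letters have no effect. The old players have no new opportunities. So this is a $\kappa$-equilibrium of $T^\varphi[P]$.

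Conversely, let $\tau$ be a $\kappa$-equilibrium of $T^\varphi[P]$. Its outcome satisfies $\varphi$, since otherwise one new player loses and could win by flipping its first letter. For a history $h$ of $T[P]$, obtain $\hat h$ by adding the letters that the new players choose under $\tau$. Put $\sigma_i(h)=\tau_i(\hat h)$. For every set $D$ of old players, $\mathrm{Out}(\sigma,h,D)$ is the projection of $\mathrm{Out}(\tau,\hat h,D)$. So $\sigma$ is a $\kappa$-equilibrium satisfying $\varphi$. ∎

*Proof of Theorem 1.* By Theorem 2, it remains to refute (c) when (a) fails. For closed modules, Corollaries 2 and 3 and Lemma 5 give a suitable test with at most six players.

For an arbitrary module $P$, define a closed module $K(P)$. Its states are $S\cup(S\times X)$, its initial state is $s^0$, and $(s,x)$ has label $(\lambda(s),x)$. Its transitions are $s\to(s,x)$ for all $x$, and $(s,x)\to s'$ for $s'\in\delta(s,x)$.

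The new labels record the inputs. Hence any simulation on the modules $K(P)$ and $K(P')$, restricted to the original states, is a simulation on $P$ and $P'$. Runs of $P$ lift to runs of $K(P)$, and a matching run of $K(P')$ has the same inputs. It follows, for each $\kappa$, that $K(P)\sqsubseteq_\kappa K(P')$ implies $P\sqsubseteq_\kappa P'$.

So if (a) fails, some test $T$ with at most six players has a $\kappa$-equilibrium with $K(P)$ and none with $K(P')$. Build a context $C$ that runs $T$ and, after round $0$, alternates between two kinds of step:

- It pauses the module and lets the owner choose $x\in X$ as an action. It stores $x$ and presents $(\lambda(s),x)$ to the goals.
- It feeds the stored $x$ to the module, discards it, and presents the new label to the goals.

Then $C[P]$ is isomorphic to $T[K(P)]$, and $C[P']$ to $T[K(P')]$. So (c) fails. ∎

**Finite-state strategies.** Theorem 1 also holds if, as in [11], all strategies must be finite-state. Against a finite-state profile, $\mathrm{Out}(\sigma,h,D)$ is described by the paths of a finite graph. If it contains a play won by all of $D$, then it contains an ultimately periodic one. So restricting deviations does not change which finite-state profiles are equilibria.

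It remains to check that the equilibria constructed above can be finite-state. In Theorem 2, $\sigma'$ needs only the memory of $\sigma$, the current and shadow states, the mode, and the sequence $(t_k)$. When $\sigma$ is finite-state its outcome is ultimately periodic. Since $P'$ is finite, $(t_k)$ can then be chosen ultimately periodic too. Thus strategies synthesised for $P$ convert into strategies for $P'$.

In Lemma 1, take $\rho$ ultimately periodic. The tests $T_\alpha$ have a bounded horizon, and the extension in Lemma 5 adds no memory.

**Remark 1.** For modules with inputs, lock-step contexts can distinguish strictly less. Let $X=\{0,1\}$, and take absorbing states labelled $a$ and $b$, and states $p,p_0,p_1$ labelled $c$. State $p$ always moves to $a$. State $p_x$ moves to $a$ on input $x$, and to $a$ or $b$ on the other input. On either input, the initial state of $P$ moves to any of $p,p_0,p_1$, and that of $P'$ to $p_0$ or $p_1$. The two initial states have the same label.

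Then $P'\sqsubseteq_{\mathrm{NE}}P$. The converse fails, since no state of $P'$ is similar to $p$. Yet in a lock-step context, a Nash outcome that leaves $p$ on input $x$ can be rerouted through $p_x$. Indeed, $p\preceq p_x$, and mode path uses the opposite simulation only for the input $x$, on which $p$ and $p_x$ have the same successors. So no lock-step context separates the Nash traces of $P$ and $P'$.

## 8 Computing Interchangeability

One construction separates the three equivalences and gives the complexity lower bound.

For a closed module $P$, obtain $P^\top$ as follows. Add a state $\top_\ell$ labelled $\ell$ for each $\ell\in L$, and an absorbing state with a new label $\#$. Give every old state a transition to every $\top_\ell$. Give every $\top_\ell$ a transition to every added state. When comparing two such modules, we identify their added states.

**Lemma 6.** *Let $P,P'$ be closed modules over $L$, and let $s,t$ be old states.*

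*(i) $P^\top\sqsubseteq_{\mathrm{NE}}P'^\top$ if and only if every finite label sequence of a run of $P$ is also one of $P'$.*

*(ii) $s\preceq_2t$ after the construction if and only if $s\preceq t$ before it.*

*(iii) $s\sim t$ after the construction if and only if $s\sim t$ before it.*

*Proof.* Relate each added state to itself, and each old state to every state with the same label. This is a simulation, because a move from an old state to a state labelled $\ell$ can always be answered by $\top_\ell$. No old state simulates $\top_\ell$, since old states have no successor labelled $\#$. So the old states with a given label form one similarity class, and each added state forms a class by itself.

A run of $P^\top$ is a run of $P$ followed by a possibly empty path through added states. The same continuations are available from every old state. This gives (i).

Both $\preceq_2$ and $\sim$ are contained in $\approx$, so they relate old states only to old states. They therefore restrict to a simulation and a bisimulation, respectively, of the original modules. Conversely, take a simulation or bisimulation of the original modules and add the identity on the added states. The result is a simulation or bisimulation contained in $\approx$. This gives (ii) and (iii). ∎

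Fix $L=\{a,b,c\}$. Let $U$ have one state for each label and all possible transitions, with the state labelled $a$ initial. Then $U^\top$ has seven states.

**Theorem 3 (Separation).** *On closed modules, ${\equiv_{\mathrm{SPE}}}\subsetneq{\equiv_{\mathrm{SNE}}}\subsetneq{\equiv_{\mathrm{NE}}}\subsetneq{\approx}$. Moreover, for every $m\geq1$ there is a module that is Nash-interchangeable with $U^\top$, although every module strong-Nash-interchangeable with it has at least $3^m$ states. In particular, so does its bisimulation quotient.*

*Proof.* The modules of the example in Section 2 are similar but not related by $\equiv_{\mathrm{NE}}$. They are also not bisimilar, so by Lemma 6 their images are related by $\equiv_{\mathrm{SNE}}$ but not by $\equiv_{\mathrm{SPE}}$. The middle inclusion is strict by the second claim, which we now prove.

Let $P_m$ have an initial state labelled $a$, whose successors are all the words $w\in L^m$. A word is labelled by its first letter. It moves by deleting that letter and appending any letter. Then $P_m$ has the same label sequences as $U$, so $P_m^\top\equiv_{\mathrm{NE}}U^\top$. The first $m$ labels of any path from $w$ spell $w$. Hence $w\preceq w'$ in $P_m$ implies $w=w'$.

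Suppose that $M\equiv_{\mathrm{SNE}}P_m^\top$. For each $w$ there are a successor $z_w$ of the initial state of $M$, and a successor $y$ of the initial state of $P_m^\top$, with $w\preceq_2z_w\preceq_2y$. The state $y$ is old, since $y\approx w$. Lemma 6(ii) now gives $y=w$. If $z_w=z_{w'}$, then $w\preceq_2w'$ and so $w=w'$. Thus $M$ has at least $3^m$ states. ∎

**Theorem 4 (Complexity).** *For explicitly given modules, strong-Nash and subgame-perfect interchangeability are decidable in polynomial time. Nash interchangeability is PSPACE-complete, and remains so when one module is $U^\top$.*

*Proof.* The relations $\preceq$, $\preceq_2$ and $\sim$ are greatest fixed points on pairs of states, so they can be computed in polynomial time.

To decide $\sqsubseteq_{\mathrm{NE}}$, first check that the initial states are similar. Then regard each module as a nondeterministic automaton with all states accepting, in which a step to $s'$ on input $x$ reads the letter $(x,[s']_\approx)$. What remains is language inclusion, which is in PSPACE.

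For hardness, we reduce from universality of nondeterministic finite automata over $\{a,b\}$, which is PSPACE-complete [13]. We may assume that the automaton $A$ has a single initial state $q_0$, and that every state has a transition on both letters. Add a state with loops on $a,b,c$, and a $c$-transition to it from every accepting state. A word now labels a path from $q_0$ exactly when it contains no $c$, or its prefix before the first $c$ is accepted by $A$.

Let $P_A$ have states $(q,\ell)$, labelled $\ell$, and initial state $(q_0,a)$. Put $(q,\ell)\to(q',\ell')$ whenever $q$ has an $\ell'$-transition to $q'$. Then $P_A$ has the same label sequences as $U$ if and only if $A$ is universal. By Lemma 6(i), this holds if and only if $P_A^\top\equiv_{\mathrm{NE}}U^\top$. ∎

**Corollary 4.** *Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial-time algorithm computes a Nash-interchangeable module with the fewest states.*

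*Proof.* Run such an algorithm on $P_A^\top$. If the result has more than seven states, $A$ is not universal. Otherwise compare the result with $U^\top$, which takes constant time. ∎

## 9 Concluding Remarks and Related Work

For the replacement of components, the bisimulation invariance of [11] is optimal for subgame-perfect equilibria and is not optimal for the other two concepts. A tool computing Nash or strong equilibria may safely substitute 2-nested simulation equivalent components, and can check this condition in polynomial time. For Nash equilibria it may go further, but recognising all safe substitutions is PSPACE-complete.

**Invariance of Equilibria.** The closest work is that of Gutierrez, Harrenstein, Perelli and Wooldridge [9], on which [11] builds. They show that bisimilarity preserves Nash equilibria when strategies observe actions, and that it can fail to do so when strategies observe only states. They too ask whether bisimilarity is the right equivalence. Bouyer, Brenguier, Markey and Ummels [4] define a game simulation that is sufficient for transferring Nash equilibria between whole games. Bisimulation invariance of the core is studied in [10], and van Benthem [3] discusses equivalences of games more broadly. To our knowledge, conditions that are both necessary and sufficient for replacing a component were not known for any of our three concepts.

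**Process Equivalences.** The relations in Definition 1 come from concurrency theory. Groote and Vaandrager [8] introduced 2-nested simulation in characterising the completed-trace congruence for a format of operational rules. The preorder $\sqsubseteq_{\mathrm{NE}}$ is a state-labelled instance of the generic linear semantics of de Frutos Escrig, Gregorio-Rodríguez, Palomino and Romero-Hernández [6], with similarity as the local observation. Our contribution is the identification of these relations with solution concepts. Abramsky [1] recovers bisimilarity from tests that can copy a process and enumerate its nondeterministic choices. Our tests run a single copy once, and the equilibrium conditions do the work of those operations.

**Techniques.** Transferring a strategy along a simulation is a standard argument, used for instance with alternating simulations [2]. Mode path in Theorem 2 follows the decomposition of a Nash equilibrium into a path and punishments in [11, Theorem 3]. Lemmas 3 and 5 adapt [12] and [7], as noted above.

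**Future Work.** Remark 1 leaves open the exact equivalences for modules with inputs when only lock-step contexts are allowed. There our conditions remain sufficient, but the one for Nash equilibria is not necessary. We have also not treated mixed strategies, or players who cannot observe a component's internal state.

## References

[1] S. Abramsky. Observation equivalence as a testing equivalence. *Theoretical Computer Science* 53, 1987.

[2] R. Alur, T. A. Henzinger, O. Kupferman and M. Y. Vardi. Alternating refinement relations. *CONCUR*, 1998.

[3] J. van Benthem. Extensive games as process models. *Journal of Logic, Language and Information* 11(3), 2002.

[4] P. Bouyer, R. Brenguier, N. Markey and M. Ummels. Pure Nash equilibria in concurrent deterministic games. *Logical Methods in Computer Science* 11(2), 2015.

[5] D. Bustan and O. Grumberg. Simulation-based minimization. *ACM Transactions on Computational Logic* 4(2), 2003.

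[6] D. de Frutos Escrig, C. Gregorio-Rodríguez, M. Palomino and D. Romero-Hernández. Unifying the linear time–branching time spectrum of strong process semantics. *Logical Methods in Computer Science* 9(2), 2013.

[7] T. Gao, J. Gutierrez and M. Wooldridge. Iterated Boolean games for rational verification. *AAMAS*, 2017.

[8] J. F. Groote and F. Vaandrager. Structured operational semantics and bisimulation as a congruence. *Information and Computation* 100(2), 1992.

[9] J. Gutierrez, P. Harrenstein, G. Perelli and M. Wooldridge. Nash equilibrium and bisimulation invariance. *Logical Methods in Computer Science* 15(3), 2019.

[10] J. Gutierrez, S. Kowara, S. Kraus, T. Steeples and M. Wooldridge. Cooperative concurrent games. arXiv:2301.06157, 2023.

[11] J. Gutierrez, M. Najib, G. Perelli and M. Wooldridge. Automated temporal equilibrium analysis: Verification and synthesis of multi-player games. arXiv:2008.05638, 2020.

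[12] M. Hennessy and R. Milner. Algebraic laws for nondeterminism and concurrency. *Journal of the ACM* 32(1), 1985.

[13] A. R. Meyer and L. J. Stockmeyer. The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*, 1972.
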